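# Inner Product Queries Speed Up Every Sample-Based Test of a Matrix with Small Integer Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The *inner product* (IP) oracle of Bishnu, Ghosh, Mishra and Paraashar returns the inner product of a chosen row or column of an unknown matrix with a chosen vector. They showed that it estimates the number of ones in a Boolean matrix using roughly the square root of the number of random entries needed for that task. We ask whether such a saving is special to counting, and show that it is not. For $n\times n$ matrices with entries in $\{0,\dots,\rho\}$ we prove the following.

(i) Every promise problem that can be decided from $s$ uniformly random entries can be decided with $O(s^{3/4}\log^5(2\rho s))$ non-adaptive IP queries. No structure is assumed of the problem, and the bound does not depend on $n$.

(ii) Consequently, whatever can be decided about a graph from $s$ random vertex pairs can be decided from the neighborhoods of $\widetilde O(s^{3/4})$ random vertices.

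(iii) There is no general polynomial speedup if only rows can be queried, if the query vectors must be Boolean (as for induced degree queries), or if $\rho$ is unrestricted.

The results concern query complexity only, and our query vectors have long integer entries. We do not determine the best exponent, which lies between $1/2$ and $3/4$.

## 1 Introduction

Consider an unknown graph with $n$ vertices and $|E|$ edges. To estimate $|E|$ within a constant factor by inspecting random vertex pairs, one needs about $n^2/|E|$ pairs. Bishnu, Ghosh, Mishra and Paraashar [BGMP19] showed that about $n/\sqrt{|E|}$ inner product queries to the adjacency matrix are necessary and sufficient, and extended this to bilinear forms of non-negative matrices. The second bound is the square root of the first. Now replace counting by an arbitrary task for which random entries suffice. *Do inner product queries always do polynomially better?* We answer this question affirmatively for decision problems on matrices with small integer entries.

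**Notations.** We write $[t]=\{1,\dots,t\}$ and $[[t]]=\{0,\dots,t\}$. The unknown matrix is $A\in[[\rho]]^{n\times n}$, where $\rho\ge1$, and $A_e$ is its entry at position $e\in[n]^2$. A *line* is a row or a column. All random variables take finitely many values. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. For distributions $P$ and $Q$, we put $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and $P^u$ is the $u$-fold product of $P$. A function of several coordinates has *degree at most $D$* if it is a sum of functions of at most $D$ coordinates each. The notation $\widetilde O$ hides powers of $\log(2\rho s)$.

### 1.1 Definition and motivation of the two access models

**Random entries.** An *$s$-sample algorithm* receives $s$ pairs $(e,A_e)$ whose positions are independent and uniform in $[n]^2$. It then accepts or rejects. Its acceptance probability is denoted by $\mathrm{acc}(A)$. An algorithm *decides* a promise problem if it is correct with probability at least $2/3$ on every matrix satisfying the promise.

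**IP queries.** As in [BGMP19], a query names a line and a non-negative vector $\mathbf z\in\mathbb R^n$, and receives their inner product. A query has *precision $B$* if $\mathbf z$ is an integer vector whose entries sum to less than $2^B$. Induced degree queries, which count the neighbors of a vertex in a given set, have $\mathbf z\in\{0,1\}^n$ and hence precision $O(\log n)$. At the other extreme, $\mathbf z=(1,\rho+1,\dots,(\rho+1)^{n-1})$ reveals the entire line. We call this *reading* the line.

**Motivation.** Upper bounds for the IP oracle have been proved one problem at a time, and a comparison between the two models would give many at once. It is not clear that one should exist. When $n$ is large, $s$ random positions lie in distinct rows and columns, so no collection of fewer than $s$ lines contains a typical sample. A sampling algorithm may also use its entries jointly, for example to solve a linear system. Finally, $A$ is arbitrary, so we cannot hope to learn it.

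### 1.2 The problem, results and paper organization

All decision problems solvable from $s$ random entries reduce to the following one.

> **Acceptance Estimation**
>
> **Input:** A description of an $s$-sample algorithm, and IP access to $A\in[[\rho]]^{n\times n}$.
>
> **Output:** A number within $1/10$ of $\mathrm{acc}(A)$.

Our main result, Theorem 4.1, solves it by reading $O(s^{3/4}\log^5(2\rho s))$ random lines. The only general bound we know of before this work is the trivial $O(s)$. For instance, if $\rho\le\mathrm{poly}(n)$ and $\varepsilon>0$ is fixed, every problem decidable from $n^{4/3-\varepsilon}$ random entries can be decided with $o(n)$ IP queries.

| Access | Queries for the hardest $s$-sample problem | Comments |
|---|---|---|
| IP | $O(s^{3/4}\log^5(2\rho s))$ | Theorem 4.1 |
| IP of precision $O(s\log(2\rho))$ | $O(s^{3/4}\log^5(2\rho s))$ | Corollary 4.9 |
| IP, $\rho=1$ | $\Omega(\sqrt s)$ | Theorem 3.1 |
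| IP on rows only, $\rho=1$ | $\Omega(s)$ | Theorem 3.2(i) |
| IP of precision $B$, $\rho=1$ | $\Omega(s/B)$ | Theorem 3.2(ii) |
| IP, $\rho$ unrestricted | $\Omega(s)$ | Theorem 3.2(iii) |

*Table 1: The cost of replacing $s$ random entries by IP queries.*

Section 2 discusses earlier work. Section 3 contains the lower bounds, which are simple. Section 4 proves the main theorem, and Section 5 lists open questions. The probabilistic inequalities that we use are in Appendix A.

## 2 The speedup vis-a-vis earlier work

Sample-based algorithms go back to Goldreich, Goldwasser and Ron [GGR98]. Blais and Yoshida [BY16] characterized the properties testable with a constant number of samples. General simulations are known in the direction opposite to ours, from few queries to many samples [FLV15, DGL20].

The advantage of seeing whole lines has been established for particular tasks. Klusowski and Wu [KW18] quantify it for counting motifs. Tětek and Thorup [TT21] study edge sampling, edge counting and triangle counting with full neighborhood access. Closest in spirit is the work of Amsel et al. [A+25]. They approximate a matrix from any finite family $\mathcal F$ using about $\sqrt{\log|\mathcal F|}$ two-sided matrix-vector products, where scalar measurements need about $\log|\mathcal F|$. Their oracle is stronger than reading a line, and their bound depends on the size of the family. In our setting, the yes-instances and the no-instances can both be arbitrarily large families.

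Several ingredients of our proof are borrowed.

- The estimator "rows plus columns minus crossings" in Lemma 4.8 is the debiasing estimator of Gopalan, Meka, Raghavendra, Singhal and Wigderson [GMRSW25]. A version for edge counts is in [KW18].
- Lemma 4.3 is an entropy form of the leave-one-out argument [HLW94]. Learning from grids of samples is studied in [CM24, Ghe27].
- Our potential is the information bottleneck objective [TPB99].
- Conditioning on a little information to bring a distribution close to a product is the idea behind pinning and measure decomposition [Mon08, RT12, Eld18, Aus18].

To our knowledge, the question and two steps of the solution are new. The first step finds a suitable conditioning from few lines (Lemma 4.5). The second shows that, after this conditioning, every sampling algorithm is close to one of low degree (Lemmas 4.6 and 4.7).

## 3 Limits of the speedup

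The first theorem is the hidden-block example of [BGMP19] in our language. The second shows that none of the hypotheses of the main result can simply be dropped. In both, $k$ is even and $n$ is any multiple of $k$.

**Theorem 3.1.** *Some promise problem on $\{0,1\}^{n\times n}$ is decidable from $2k^2$ random entries and requires $\Omega(k)$ IP queries.*

**Theorem 3.2.** *For each of the following statements there is a promise problem on $[[\rho]]^{n\times n}$, decidable from $O(k)$ random entries, that satisfies it.*

1. *$\rho=1$, and $\Omega(k)$ IP queries are needed if only rows may be queried.*
2. *$\rho=1$, and $\Omega(k/B)$ IP queries of precision $B$ are needed.*
3. *$\rho<2^{4^k}$, and $\Omega(k)$ IP queries are needed.*

**Remark 1.** Part (ii) with $n=k$ shows that induced degree queries cannot save more than a logarithmic factor in general. Together with Theorem 4.1, this distinguishes the two oracles of [BGMP19].

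### 3.1 Proofs of Theorems 3.1 and 3.2

We may take $n=k$. Replacing every entry by a constant block changes neither the sample complexity nor the query complexity, at any precision.

*Proof of Theorem 3.1.* The problem is to distinguish the zero matrix from a matrix with a single $1$, located on the diagonal. A sample of size $2k^2$ finds the $1$ with probability more than $2/3$. Each line contains one diagonal position. If the location of the $1$ is uniform, then $q$ queries all return zero with probability at least $1-q/k$. Hence $q\ge k/3$. ∎

*Proof of Theorem 3.2.* (i) Distinguish the zero matrix from a matrix with one all-ones row and zeros elsewhere. Here $2k$ samples suffice, and the preceding argument applies to row queries.

(ii) For $\mathbf x,\mathbf y\in\{0,1\}^k$, fill the left half of row $i$ with $x_i$ and the right half with $y_i$. The problem is to decide whether $x_i=y_i=1$ for some $i$. A sample of size $6k$ meets both halves of a given row with probability more than $2/3$. If Alice holds $\mathbf x$ and Bob holds $\mathbf y$, they can answer a query of precision $B$ by exchanging $2B$ bits. The randomized communication complexity of set disjointness on $k$ bits is $\Omega(k)$ [KS92], and the bound follows.

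(iii) We use replicated secret sharing [ISN87]. Take one bit $z_{R,C}$ for each pair of sets $R,C\subseteq[k]$ of size $k/2$. Entry $(i,j)$ encodes all the bits with $i\in R$ and $j\in C$. The problem is to compute the parity of all the bits. A sample of size $8k$ misses some rectangle $R\times C$ with probability at most $4^k(3/4)^{8k}<1/3$.

Any $k/2$ lines avoid some rectangle. Flipping its bit changes the parity and changes no answer. So, on uniformly random bits, a deterministic algorithm with $k/2$ queries is correct with probability exactly $1/2$. By averaging, the same holds for randomized algorithms. ∎

## 4 Estimating the acceptance probability from random lines

**Theorem 4.1.** *For every $s$-sample algorithm on $[[\rho]]^{n\times n}$, there is an algorithm that reads $K=O(s^{3/4}\log^5(2\rho s))$ rows and $K$ columns, with independent uniform indices, and has the following guarantee. For every $A$, with probability at least $9/10$, its output is within $1/10$ of $\mathrm{acc}(A)$.*

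Comparing the output with $1/2$ decides any promise problem that the sampling algorithm decides. The statement about graphs follows because a line of an adjacency matrix is the neighborhood of a vertex.

**Outline.** Until Section 4.4, we assume that $A$ is drawn from a known prior $\nu$. Ignore logarithms for the moment. The first stage spends $\sqrt T$ lines on computing a *summary* $W$ of the matrix. Given $W$, the sampling algorithm can be replaced by a function of degree $D\approx s^2/T$. The second stage estimates the mean of that function from $\sqrt{sD}$ lines. The two costs balance at $T\approx s^{3/2}$.

**Setup.** Let $\Omega=[n]^2\times[[\rho]]$. Let $\phi:\Omega^s\to[0,1]$ give the probability that the sampling algorithm accepts a given sample. Put
$$\beta=\frac1{100s},\qquad \Lambda=\ln\frac{\rho+1}{\beta}>5,\qquad T=\Lambda^2s^{3/2}.$$

Let $P_A$ be the following distribution on $\Omega$. Choose a uniform position $e$ and report $(e,A_e)$, except that with probability $\beta$ the value $A_e$ is replaced by a uniform element of $[[\rho]]$. Then
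$$\bigl|\mathbb E_{P_A^s}\phi-\mathrm{acc}(A)\bigr|\le 1/100. \tag{1}$$
Every probability under $P_A$ lies between $\exp(-\Lambda)/n^2$ and $1/n^2$. Therefore
$$|\ln(R/Q)|\le\Lambda\quad\text{whenever $R$ and $Q$ are mixtures of distributions }P_A. \tag{2}$$

Throughout, $X$ is a draw from $P_A$ that is independent of all other variables given $A$. For a random variable $W$, let $Q_W=\mathbb E[P_A\mid W]$. This is the conditional law of $X$ given $W$.

Let $u\ge s$ be an integer, to be fixed in Section 4.2, and define the *levels*
$$t_j=10\cdot2^j\Lambda u\qquad(j\ge0).$$
All levels are at least $\sqrt T$, and only $O(\Lambda)$ of them are below $\Lambda T$.

Lines are *fresh* if their indices are uniform and independent of each other and of all earlier variables. As a random variable, a collection of lines consists of both indices and contents.

### 4.1 Algorithm for computing a summary

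For $t>0$, define the potential
$$\Psi_t(W)=\max_Y\Bigl\{I(Y;X\mid W)-\tfrac1t\,I(Y;A\mid W)\Bigr\},$$
where $Y$ ranges over the random variables jointly distributed with $(A,W)$. One can think of $Y$ as advice about $A$. It is rewarded for predicting a random entry and charged for the information that it carries.

**Observation 4.2.** *The maximum is attained, and $0\le\Psi_t(W)\le\Lambda$. Moreover, for every $Y$:*

*(a) $\Psi_t(W,Y)\le\Psi_t(W)-I(Y;X\mid W)+I(Y;A\mid W)/t$.*

*(b) If $I(Y;A\mid W)\le t\,I(Y;X\mid W)$, then $I(Y;X\mid W)\le2\Psi_{2t}(W)$.*

*Proof.* Fix a value of $W$. Choosing $Y$ amounts to writing the conditional law of $A$ as a finite mixture. Up to an additive constant, the objective is the average of the continuous function $H(A)/t-H(X)$ over the components. The convex hull of the graph of this function is compact, so the maximum is attained.

A constant $Y$ gives the lower bound. The upper bound holds because $I(Y;X\mid W)=\mathbb E\,\mathrm{KL}(Q_{W,Y}\|Q_W)\le\Lambda$ by (2).

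For (a), let $Z$ attain $\Psi_t(W,Y)$, use $(Y,Z)$ as a candidate for $\Psi_t(W)$, and apply the chain rule. For (b), use $Y$ as a candidate for $\Psi_{2t}(W)$. ∎

The next lemma says that fresh lines make any fixed advice nearly useless. It is here that $v$ rows and $v$ columns first count as $v^2$ samples.

**Lemma 4.3.** *Let $m=I(Y;A\mid W)$, and let $r,v$ be positive integers. There is an integer $0\le l<r$ such that the collection $L$ of $lv$ fresh rows and $lv$ fresh columns satisfies*
$$I(Y;X\mid W,L)\le\frac{m}{rv^2}+\frac{\Lambda}{r}.$$

*Proof.* Draw $r$ batches, each of $v$ fresh rows and $v$ fresh columns. Let $F_l$ consist of $W$ and the first $l$ batches. For an independent uniform position $e$, put
$$H_l=H(A_e\mid F_l,e),\qquad H'_l=H(A_e\mid F_l,Y,e).$$
By data processing, $I(Y;X\mid F_l)\le H_l-H'_l$.

Let $\mathbf i,\mathbf j$ be the index lists of batch $l+1$. Let $C=(A_{i_aj_c})_{a,c\in[v]}$ be the values at its crossings. Subadditivity gives
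$$H(C\mid F_l,Y,\mathbf i,\mathbf j)\le v^2H'_l.$$

By the chain rule, $H(C\mid F_l,\mathbf i,\mathbf j)$ is at least the sum over $(a,c)$ of the entropy of $C_{ac}$ given $F_l,\mathbf i,\mathbf j$ and all the other crossings. Each other crossing lies in one of the other $v-1$ rows or one of the other $v-1$ columns of the batch. The position $(i_a,j_c)$ is independent of those lines, of $F_l$ and of $A$. So each summand is at least $H_{l+1}$, and
$$H(C\mid F_l,\mathbf i,\mathbf j)\ge v^2H_{l+1}.$$

Subtracting the two bounds,
$$v^2(H_{l+1}-H'_l)\le I(Y;C\mid F_l,\mathbf i,\mathbf j)\le I(Y;F_{l+1}\mid F_l).$$
Hence
$$\sum_{l<r}(H_l-H'_l)\le H_0-H_r+\frac{I(Y;F_r\mid W)}{v^2}\le\Lambda+\frac m{v^2}.$$
Choose $l$ with the smallest summand. ∎

It would not suffice to condition on the lines themselves, since this can create new dependencies among the other entries. The algorithm uses the lines only to guess the best advice, and then discards them. It knows $\nu$, so it can compute every distribution mentioned below.

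> **Algorithm 1: Summary**
>
> Start with $W$ empty. For each level $t=t_j<\Lambda T$, in decreasing order:
>
> 1. Let $Y$ attain $\Psi_t(W)$. Only its joint law with $(A,W)$ is used.
> 2. Put $r=\lceil400\Lambda^3T/t\rceil$ and $v=\lceil2t/\sqrt{\Lambda T}\rceil$. Read the fresh lines $L$ given by Lemma 4.3.
> 3. Using new randomness, draw $Y'$ from the conditional law of $Y$ given $(W,L)$.
> 4. Replace $W$ by $(W,Y')$ and discard $L$.
>
> Output $W$.

**Claim 4.4.** *If $\Psi_{2t}(W)\le2t/T$ at the start of the round at level $t$, then*
$$I(Y';A\mid W)\le4t^2/T\qquad\text{and}\qquad\Psi_t(W,Y')\le t/T.$$

*Proof.* Put $g=I(Y;X\mid W)$ and $m=I(Y;A\mid W)$. Since $g-m/t=\Psi_t(W)\ge0$, Observation 4.2(b) gives $g\le4t/T$. Thus $m\le4t^2/T\le\Lambda v^2$, and Lemma 4.3 gives
$$\iota:=I(Y;X\mid W,L)\le\frac{2\Lambda}r\le\frac{t}{200\Lambda^2T}.$$

The triples $(W,L,Y)$ and $(W,L,Y')$ have the same law. Two applications of data processing prove the first assertion:
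$$I(Y';A\mid W)\le I(Y';L\mid W)=I(Y;L\mid W)\le m.$$

Let $R$ and $P$ be the laws of $(W,Y,X)$ and $(W,Y',X)$. Define
$$Q(w,y,x)=\Pr(W=w,Y=y)\,Q_w(x),\qquad q=\ln(R/Q).$$
The distributions $R$ and $Q$ have a common support, which contains the support of $P$. On it, $|q|\le\Lambda$ by (2). We have
$$g=\mathrm{KL}(R\|Q)=\mathbb E_Rq,\qquad I(Y';X\mid W)=\mathrm{KL}(P\|Q)\ge\mathbb E_Pq.$$

The divergence of the law of $(W,L,Y,X)$ from the law of $(W,L,Y',X)$ equals $\iota$. Therefore $h^2(P,R)\le\mathrm{KL}(R\|P)\le\iota$. Also $h^2(R,Q)\le g$. Lemma A.2(i) now yields
$$g-I(Y';X\mid W)\le6\Lambda\sqrt{g\iota}+\Lambda\iota\le\Bigl(\frac6{\sqrt{50}}+\frac1{200}\Bigr)\frac tT\le\frac tT.$$
By Observation 4.2(a),
$$\Psi_t(W,Y')\le(g-m/t)-(g-t/T)+m/t=t/T.\qquad∎$$

**Lemma 4.5.** *Algorithm 1 reads $O(\Lambda^4\sqrt T)$ lines. Its output satisfies $\Psi_{t_j}(W)\le3t_j/T$ for all $j\ge0$.*

*Proof.* For $t\ge\Lambda T$, every $W$ satisfies $\Psi_t(W)\le\Lambda\le t/T$. In particular, the hypothesis of Claim 4.4 holds in the first round. By induction, it holds in every round.

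After the round at level $t$, we have $\Psi_t\le t/T$. By Observation 4.2(a), the later rounds increase $\Psi_t$ by at most
$$\frac1t\sum_{i\ge1}\frac{4(t/2^i)^2}{T}=\frac{4t}{3T}.$$

There are $O(\Lambda)$ rounds. In each of them $\sqrt T\le t<\Lambda T$, so the round reads at most $2rv=O(\Lambda^3\sqrt T)$ lines. ∎

### 4.2 Given the summary, the sampling algorithm has low degree

From now on, $W$ is the output of Algorithm 1, and
$$D_0=\Lambda^3u^2/T.$$
We first show that, given $W$, a sample of size $u$ has divergence $O(\Lambda D_0)$ from the known product distribution $Q_W^u$. We will need to control rare samples as well as typical ones. For this reason, the lemma allows the sample to be drawn from a distorted law.

**Lemma 4.6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $N=(N_1,\dots,N_u)\in\Omega^u$ be jointly distributed with $(A,W)$, and put $m=\mathbb E\,\mathrm{KL}(\mathrm{law}(N\mid A,W)\,\|\,P_A^u)$. Then*
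$$\mathbb E\,\mathrm{KL}(\mathrm{law}(N\mid W)\,\|\,Q_W^u)\le C_0\Lambda\,(m+D_0).$$

*Proof.* We reveal $A$ one level at a time. The variables introduced here belong to the analysis only.

*Step 1: the intermediate summaries.* Let $J\ge1$ be least with $t_J\ge\Lambda T$, so that $J=O(\Lambda)$. Put $V_{-1}=W$. For $0\le j<J$, let $Z_j$ attain $\Psi_{t_j}(V_{j-1})$ and put $V_j=(V_{j-1},Z_j)$. Finally, put $V_J=(V_{J-1},A)$. We generate all the $Z_j$ independently of $N$ given $(A,W)$.

Observation 4.2(a) gives $\Psi_{t_j}(V_j)=0$ for $0\le j<J$. That is,
$$I(Y;X\mid V_j)\le I(Y;A\mid V_j)/t_j\quad\text{for every }Y. \tag{3}$$

Let $\eta_j=I(V_j;X\mid W)$. Each $Z_i$ satisfies $I(Z_i;A\mid V_{i-1})\le t_i\,I(Z_i;X\mid V_{i-1})$. Summing over $i\le j$ gives $I(V_j;A\mid W)\le t_j\eta_j$ for $0\le j<J$. By Observation 4.2(b) and Lemma 4.5,
$$\eta_j\le12\,t_j/T. \tag{4}$$
This also holds for $j=J$, because $\eta_J\le\Lambda\le t_J/T$.

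For $-1\le j\le J$, define
$$Q_j=\mathbb E[P_A\mid V_j],\qquad R_j=\mathbb E[P_A\mid V_j,N],$$
$$\delta_j=\sqrt{\mathbb E\,h^2(R_j,Q_j)},\qquad \Delta_j=\mathbb E\,\mathrm{KL}(\mathrm{law}(N\mid V_j)\,\|\,Q_W^u).$$
Then $\delta_J=0$ and $\eta_{-1}=0$. Our goal is to bound $\Delta_{-1}$.

*Step 2: from Hellinger distance to divergence.* We claim that
$$\Delta_j\le10\Lambda\bigl(m+u(\delta_j+\sqrt{\eta_j})^2\bigr). \tag{5}$$
Put $P^{(i)}=\mathrm{law}(N_i\mid V_j,N_{<i})$ and $R^{(i)}=\mathbb E[P_A\mid V_j,N_{<i}]$. The chain rule, (2) and Lemma A.2(ii) give
$$\Delta_j=\sum_{i=1}^u\mathbb E\,\mathrm{KL}(P^{(i)}\|Q_W)\le10\Lambda\sum_{i=1}^u\mathbb E\bigl[\mathrm{KL}(P^{(i)}\|R^{(i)})+h^2(R^{(i)},Q_W)\bigr].$$

By conditional independence, $P^{(i)}$ is the conditional expectation of $\mathrm{law}(N_i\mid A,W,N_{<i})$ given $(V_j,N_{<i})$. Joint convexity and the chain rule therefore bound the sum of the divergence terms by $m$.

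Next, $R^{(i)}=\mathbb E[R_j\mid V_j,N_{<i}]$ and $\mathbb E\,h^2(Q_j,Q_W)\le\eta_j$. Convexity and the triangle inequality give
$$\mathbb E\,h^2(R^{(i)},Q_W)\le\mathbb E\,h^2(R_j,Q_W)\le(\delta_j+\sqrt{\eta_j})^2.$$
This proves (5).

*Step 3: a recursion for $\delta_j$.* For $j<J$, let $S_j=\mathbb E[Q_{j+1}\mid V_j,N]$. Since $R_j=\mathbb E[R_{j+1}\mid V_j,N]$, joint convexity gives $\mathbb E\,h^2(R_j,S_j)\le\delta_{j+1}^2$. Hence
$$\delta_j\le\delta_{j+1}+\sqrt{\mathbb E\,h^2(S_j,Q_j)}. \tag{6}$$
For $j=-1$, convexity bounds the last term by $\sqrt{\eta_0}$.

For $j\ge0$, use new randomness to draw $\widetilde N$ from $\mathrm{law}(N\mid V_{j+1})$. Then $(V_{j+1},\widetilde N)$ has the law of $(V_{j+1},N)$, and $\mathbb E[P_A\mid V_j,\widetilde N]=\mathbb E[Q_{j+1}\mid V_j,\widetilde N]$. Using (3) and data processing,
$$\mathbb E\,h^2(S_j,Q_j)\le I(\widetilde N;X\mid V_j)\le\frac{I(\widetilde N;A\mid V_j)}{t_j}\le\frac{I(N;V_{j+1}\mid V_j)}{t_j}=\frac{\Delta_{j+1}-\Delta_j}{t_j}\le\frac{\Delta_{j+1}}{t_j}.$$

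Substitute this in (6), and use (4), (5) and $t_j=10\cdot2^j\Lambda u$. For $0\le j<J$ we obtain
$$\delta_j\le(1+2^{-j/2})\,\delta_{j+1}+2^{-j/2}\sqrt{m/u}+\sqrt{24t_0/T}.$$
Both $\prod_j(1+2^{-j/2})$ and $\sum_j2^{-j/2}$ converge. Starting from $\delta_J=0$, we get
$$\delta_{-1}\le\delta_0+\sqrt{\eta_0}=O\bigl(\sqrt{m/u}+J\sqrt{t_0/T}\bigr).$$
Thus $u\delta_{-1}^2=O(m+\Lambda^3u^2/T)$. Now apply (5) with $j=-1$. ∎

**The low-degree approximation.** We can now fix $u$. Let $p$ be the least even integer with $p\ge2C_0\Lambda$, and put
$$b=1024p^3,\qquad u=bs=O(\Lambda^3s),\qquad D=\min\{s,\lceil100(D_0+1)\rceil\}.$$

Fix a value $w$ of $W$. For $\lambda\in\mathbb C$, let $\mathcal T_\lambda$ send a function $g$ on $\Omega$ to the following function on $\Omega^b$:
$$(\mathcal T_\lambda g)(x_1,\dots,x_b)=\mathbb E_{Q_w}g+\frac\lambda b\sum_{i=1}^b\bigl(g(x_i)-\mathbb E_{Q_w}g\bigr). \tag{7}$$
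Apply this operator in each of the $s$ coordinates of $\phi$. The result is a function on $\Omega^u$ and a polynomial in $\lambda$:
$$\phi_\lambda=\mathcal T_\lambda^{\otimes s}\phi=\sum_{j=0}^s\lambda^j\phi^{(j)}.$$
Each coefficient $\phi^{(j)}$ is a real function of degree at most $j$.

The function $\phi_1$ does not depend on $w$. It is the average of $\phi$ over all ways of choosing one point from each of $s$ blocks of length $b$. In particular,
$$0\le\phi_1\le1,\qquad\mathbb E_{P_A^u}\phi_1=\mathbb E_{P_A^s}\phi. \tag{8}$$

By Lemma A.3, $\|\phi_\lambda\|_{L^p(Q_w^u)}\le1$ when $|\lambda|=2$. Cauchy's integral formula then gives $\|\phi^{(j)}\|_{L^p(Q_w^u)}\le2^{-j}$. So the function $f_w=\sum_{j\le D}\phi^{(j)}$ has degree at most $D$ and satisfies
$$\|f_w-\phi_1\|_{L^p(Q_w^u)}\le2^{-D}. \tag{9}$$
The next lemma transfers this approximation to the true law of the sample.

**Lemma 4.7.** *With probability at least $0.99$ over $(A,W)$,*
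$$\mathbb E_{P_A^u}(f_W-\phi_1)^2\le10^{-4}.$$

*Proof.* If $D=s$, then $f_W=\phi_1$. So assume that $D\ge100(D_0+1)$. Put
$$\psi_w=\max\{1,\;2^D|f_w-\phi_1|\},\qquad\Gamma=\Gamma(A,W)=\mathbb E_{P_A^u}\psi_W^2\ge1.$$
By (9), $\mathbb E_{Q_w^u}\psi_w^p\le2$.

Given $(A,W)$, draw $N$ from the distribution with density $\psi_W^2/\Gamma$ with respect to $P_A^u$. For this $N$, the quantity $m$ of Lemma 4.6 is
$$m=2\,\mathbb E\ln\psi_W(N)-\mathbb E\ln\Gamma.$$
Fact A.1(iii) and Lemma 4.6 give
$$p\,\mathbb E\ln\psi_W(N)\le C_0\Lambda(m+D_0)+\ln2.$$
Since $p\ge2C_0\Lambda$, it follows that $2\,\mathbb E\ln\psi_W(N)\le m+D_0+1$. The term $m$ cancels, leaving $\mathbb E\ln\Gamma\le D_0+1$.

As $\ln\Gamma\ge0$, Markov's inequality gives $\ln\Gamma\le D$ with probability at least $0.99$. In that event,
$$\mathbb E_{P_A^u}(f_W-\phi_1)^2\le4^{-D}\Gamma\le(3/4)^{100}<10^{-4}.\qquad∎$$

### 4.3 Algorithm for estimating a low-degree function

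In this subsection $A$ is fixed. Let $f:\Omega^u\to\mathbb R$ have degree at most $D$, where $1\le D\le u$. Averaging $f$ over all permutations of its coordinates gives a function of the form
$$\bar f(x)=\binom uD^{-1}\sum_{S\subseteq[u],\,|S|=D}\kappa(x_S),$$
where $\kappa:\Omega^D\to\mathbb R$ is symmetric and can be computed from $f$. Under $P_A^u$, the function $\bar f$ has the same mean as $f$ and no larger variance.

Let $\pi_{ij}$ be $P_A$ conditioned on the position being $(i,j)$. This distribution is known once $A_{ij}$ has been read.

> **Algorithm 2: Low-Degree-Mean$(f,v)$**
>
> 1. For each $l\in[D]$, read fresh rows $i_1,\dots,i_v$ and fresh columns $j_1,\dots,j_v$. Form the signed measure
> $$\widehat P_l=\frac1{vn}\sum_{a\in[v],\,j\in[n]}\pi_{i_aj}+\frac1{vn}\sum_{i\in[n],\,c\in[v]}\pi_{ij_c}-\frac1{v^2}\sum_{a,c\in[v]}\pi_{i_aj_c}.$$
> 2. Output $\int\kappa\;d\widehat P_1\cdots d\widehat P_D$.

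**Lemma 4.8.** *Suppose that $\theta:=3u/(Dv^2)\le1$. The output of Algorithm 2 has mean $\mathbb E_{P_A^u}f$ and variance at most $\theta\,\mathrm{Var}_{P_A^u}(f)$.*

*Proof.* The signed measures $\xi_l=\widehat P_l-P_A$ are independent, and each has mean zero and total mass zero.

For $g:\Omega\to\mathbb R$, let $G_{ij}=\mathbb E_{\pi_{ij}}g$. Let $G^\circ$ be the orthogonal projection of $G$ onto the matrices whose rows and columns all sum to zero. Then
$$\int g\,d\xi_l=-v^{-2}\sum_{a,c}G^\circ_{i_aj_c}.$$
The $v^2$ summands have mean zero and are pairwise uncorrelated. Hence
$$\mathbb E\Bigl(\int g\,d\xi_l\Bigr)^2=\frac{\|G^\circ\|_F^2}{v^2n^2}\le v^{-2}\|g\|^2_{L^2(P_A)}. \tag{10}$$

Let $\kappa(x)=\sum_{S\subseteq[D]}\kappa_{|S|}(x_S)$ be the Hoeffding decomposition under $P_A$ (Fact A.4). The output of the algorithm equals
$$\sum_{S\subseteq[D]}\int\kappa_{|S|}\prod_{l\in S}d\xi_l.$$
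The term $S=\emptyset$ is $\mathbb E_{P_A^u}f$. The other terms have mean zero and are pairwise uncorrelated. Applying (10) to one coordinate at a time bounds the variance by
$$\sum_{i=1}^D\binom Di v^{-2i}\|\kappa_i\|_2^2.$$
On the other hand, by Fact A.4,
$$\mathrm{Var}(f)\ge\mathrm{Var}(\bar f)=\sum_{i=1}^D\binom Di^2\binom ui^{-1}\|\kappa_i\|_2^2.$$
The ratio of the $i$-th coefficients in these two sums is $\binom ui\binom Di^{-1}v^{-2i}$. Since $\binom ui\le(3u/i)^i$ and $\binom Di\ge(D/i)^i$, this ratio is at most $\theta^i\le\theta$. ∎

### 4.4 Proof of Theorem 4.1: removing the prior

First let $A\sim\nu$. Run Algorithm 1 to obtain $W$. Then run Algorithm 2 on $f_W$ with $v=\lceil\sqrt{10^5u/D}\rceil$. Round its output to the nearest multiple of $1/100$ in $[0,1]$.

*Correctness.* Suppose that the event of Lemma 4.7 holds. By (1) and (8), the mean of $f_W$ under $P_A^u$ is within $0.02$ of $\mathrm{acc}(A)$, and its variance is at most $(1/2+1/100)^2\le1$. By Lemma 4.8, the estimate has variance at most $10^{-4}$. By Chebyshev's inequality, it differs from its mean by more than $0.05$ with probability at most $0.04$. So the rounded output is within $1/10$ of $\mathrm{acc}(A)$ with probability at least $0.95$ overall.

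*Number of lines.* The first stage reads $O(\Lambda^4\sqrt T)=O(\Lambda^5s^{3/4})$ lines. The second stage reads
$$2Dv=O(\sqrt{uD})=O\bigl(\sqrt u+\Lambda^{3/2}u^{3/2}/\sqrt T\bigr)=O(\Lambda^5s^{3/4})$$
lines. All of them are fresh, and the bounds do not depend on $\nu$. We may therefore read $K=O(\Lambda^5s^{3/4})$ random rows and $K$ random columns in advance.

*The worst case.* Consider the following finite zero-sum game. One player chooses $A$. The other chooses a rule that maps the indices and contents of $K$ rows and $K$ columns to a multiple of $1/100$ in $[0,1]$. The payoff is the probability, over uniform indices, that the rule's value is within $1/10$ of $\mathrm{acc}(A)$.

We have shown that against every mixed strategy $\nu$, some mixture of rules has payoff at least $0.95$. By the minimax theorem, a single mixture of rules has this payoff against every $A$. Since $\Lambda=O(\log(2\rho s))$, the theorem follows. ∎

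### 4.5 Making the precision independent of $n$

Reading a whole line takes precision $\Theta(n\log(2\rho))$. For decision problems, this can be reduced to a quantity that depends only on $s$ and $\rho$. By Theorem 3.2(ii), any general polynomial speedup needs precision $s^{\Omega(1)}$.

**Corollary 4.9.** *A promise problem on $[[\rho]]^{n\times n}$ that is decidable from $s$ random entries is decidable with $O(s^{3/4}\log^5(2\rho s))$ non-adaptive IP queries of precision $O(s\log(2\rho))$.*

*Proof.* By majority vote, some $s'$-sample algorithm with $s'=O(s)$ has error at most $1/200$. Draw $2s'$ row indices and $2s'$ column indices independently and uniformly. Let $A'$ be the resulting $2s'\times2s'$ matrix.

Consider the following sampling algorithm on $A'$. It draws $800s'$ positions, and keeps a position if it shares no line of $A'$ with a position kept earlier. It then runs the $s'$-sample algorithm on the first $s'$ kept positions, viewed as positions of $A$.

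While fewer than $s'$ positions have been kept, each draw is kept with probability at least $1/4$. By Markov's inequality, the draws run out with probability at most $1/200$. Over the choice of indices, the kept positions are independent and uniform in $[n]^2$. So the error probability, averaged over the indices, is at most $1/100$. It is therefore at most $1/3$ for at least $97\%$ of the choices of indices.

Apply Theorem 4.1 to this algorithm and to $A'$. The answer is correct with probability at least $0.97\cdot0.9>2/3$. A line of $A'$ is read by one IP query to $A$, whose vector has successive powers of $\rho+1$ in at most $2s'$ coordinates and zeros elsewhere. ∎

## 5 Conclusion and discussions

On matrices with small integer entries, the IP oracle is polynomially more efficient than random entries for every decision problem. The proof leaves a gap between the exponents $1/2$ and $3/4$. If the acceptance function $\phi$ already has degree at most $D$, then Lemma 4.8 with $u=s$ needs only $O(\sqrt{sD})$ lines. So a problem requiring $s^{1/2+\Omega(1)}$ queries cannot have an $s$-sample algorithm of degree $s^{o(1)}$.

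**Open questions.**

- Do $\widetilde O(\sqrt s)$ IP queries always suffice?
- What is the right dependence on $\rho$? Theorem 3.2(iii) does not exclude a bound polynomial in $\log\log\rho$.
- Our algorithm optimizes over distributions on all matrices. For which sampling algorithms can the speedup be achieved in polynomial time?

## References

[A+25] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290.

[Aus18] T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.

[BGMP19] A. Bishnu, A. Ghosh, G. Mishra and M. Paraashar. Efficiently sampling and estimating from substructures using linear algebraic queries. arXiv, 2019.

[BY16] E. Blais and Y. Yoshida. A characterization of constant-sample testable properties. arXiv:1612.06016.

[CM24] L. N. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294.

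[DGL20] M. Dall'Agnol, T. Gur and O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and verification. arXiv:2010.04985.

[Eld18] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv, 2018.

[FLV15] E. Fischer, O. Lachish and Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. arXiv:1504.00695.

[GGR98] O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *J. ACM* 45, 1998.

[Ghe27] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[GMRSW25] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

[HLW94] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115, 1994.

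[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[ISN87] M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.

[KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 1992.

[KW18] J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. arXiv:1802.07773.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19, 2008.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[PW25] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning.* Cambridge University Press, 2025.

[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

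[TPB99] N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. *Allerton*, 1999.

[TT21] J. Tětek and M. Thorup. Edge sampling and graph parameter estimation via vertex neighborhood accesses. arXiv:2107.03821.

## A Probability results

**Fact A.1** (see [PW25]). *For distributions on a finite set:*

1. *$h$ is a metric, and $h^2(P,Q)\le\mathrm{KL}(P\|Q)$.*
2. *Both $h^2$ and $\mathrm{KL}$ are jointly convex.*
3. *For every positive function $\psi$, we have $\mathbb E_P\ln\psi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\psi$.*

**Lemma A.2.** *Let $R$ and $Q$ be positive distributions on a finite set, and suppose that $q=\ln(R/Q)$ satisfies $|q|\le\Lambda$, where $\Lambda\ge1$. For every distribution $P$ on that set:*

1. *$|\mathbb E_Pq-\mathbb E_Rq|\le6\Lambda\,h(R,Q)\,h(P,R)+\Lambda\,h^2(P,R)$.*
2. *$\mathrm{KL}(P\|Q)\le10\Lambda\bigl(\mathrm{KL}(P\|R)+h^2(R,Q)\bigr)$.*

*Proof.* By concavity, $1-\exp(-x/2)\ge x/(3\Lambda)$ on $[0,\Lambda]$. Thus, pointwise,
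$$(\sqrt R-\sqrt Q)^2=\max(R,Q)\bigl(1-\exp(-|q|/2)\bigr)^2\ge\frac{Rq^2}{9\Lambda^2}.$$
So $\mathbb E_Rq^2\le9\Lambda^2h^2(R,Q)$. With $d=\sqrt P-\sqrt R$, we have $P-R=2d\sqrt R+d^2$. Part (i) follows by Cauchy–Schwarz.

Since $\mathbb E_Qq\le0$, part (i) with $P=Q$ gives $\mathbb E_Rq\le7\Lambda h^2(R,Q)$. For general $P$, part (i) and the inequality $2xy\le x^2+y^2$ then give
$$\mathbb E_Pq\le10\Lambda h^2(R,Q)+4\Lambda h^2(P,R).$$
Part (ii) follows because $\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|R)+\mathbb E_Pq$. ∎

The next proof follows the usual route to hypercontractive inequalities [O'D14]: an inequality for one coordinate, followed by tensorization.

**Lemma A.3.** *Let $p\ge4$ be even, $b=1024p^3$ and $|\lambda|\le2$. Define $\mathcal T_\lambda$ by (7), with any distribution $Q$ in place of $Q_w$. Then, for every $\phi:\Omega^s\to\mathbb C$,*
$$\|\mathcal T_\lambda^{\otimes s}\phi\|_{L^p(Q^{bs})}\le\|\phi\|_{L^p(Q^s)}.$$

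*Proof.* It suffices to treat $s=1$, since the operator can then be applied to one coordinate at a time. By scaling and continuity, we may assume that $\phi=1+g$ with $\mathbb E_Qg=0$. Then $\mathcal T_\lambda\phi=1+S$, where $S=\frac\lambda b\sum_ig(x_i)$.

For $j\ge2$, Khintchine's inequality states that $\|\sum_i\epsilon_ia_i\|_j\le\sqrt j\,(\sum_i|a_i|^2)^{1/2}$ for independent uniform signs $\epsilon_i$. Together with symmetrization and Minkowski's inequality, it gives $\|\sum_ig(x_i)\|_j\le2\sqrt{jb}\,\|g\|_j$. Hence $\|S\|_j\le\|g\|_j/(8p)$ for $2\le j\le p$.

Expand $|1+S|^p=(1+S)^{p/2}(1+\bar S)^{p/2}$. The linear terms have mean zero, so
$$\mathbb E|1+S|^p\le1+\sum_{j=2}^p\binom pj\mathbb E|S|^j\le1+\sum_{j=2}^p8^{-j}\,\mathbb E|g|^j. \tag{11}$$

Let $\chi(z)=|1+z|^p-1-p\,\mathrm{Re}\,z$. We claim that $\chi(z)\ge(|z|/4)^j$ for $2\le j\le p$. Bernoulli's inequality, applied to $(1+2\,\mathrm{Re}\,z+|z|^2)^{p/2}$, gives $\chi(z)\ge|z|^2$. This settles the case $|z|\le4$. For $|z|\ge4$,
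$$\chi(z)\ge(3^p-1-4p)(|z|/4)^p\ge(|z|/4)^j.$$
The right side of (11) is therefore at most
$$1+\sum_{j\ge2}2^{-j}\,\mathbb E\chi(g)\le1+\mathbb E\chi(g)=\mathbb E|1+g|^p.\qquad∎$$

**Fact A.4** (Hoeffding decomposition; see [Hoe48] and [O'D14, Section 8.3]). *Let $P$ be a distribution on $\Omega$, and let $\kappa:\Omega^D\to\mathbb R$ be symmetric. Then $\kappa(x)=\sum_{S\subseteq[D]}\kappa_{|S|}(x_S)$, where $\kappa_0=\mathbb E_{P^D}\kappa$, and each $\kappa_i$ with $i\ge1$ is symmetric and has mean zero in each of its coordinates. For $u\ge D$, the function $\binom uD^{-1}\sum_{|S|=D}\kappa(x_S)$ on $\Omega^u$ has variance*
$$\sum_{i=1}^D\binom Di^2\binom ui^{-1}\|\kappa_i\|^2_{L^2(P^i)}$$
*under $P^u$.*
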